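# Root-$n$ deconvolution along the $\ell_1$ path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax rates for deconvolving a normal mixture are logarithmic. The $\ell_1$ deconvolution path penalizes the total variation of the $k$th derivative of the log mixing density. We show that it converges in $L_1$ at the rate $n^{-1/2}$ whenever the log mixing density is a spline of degree $k\ge1$. The number and positions of the knots are unknown, one universal tuning parameter suffices, and there is no logarithmic factor. On a compact interval this holds for every regular identifiable kernel, however ill-posed. For the normal kernel it also holds on the whole line, and on an interval we prove the converse: at any other density of finite penalty, no point on the path is root-$n$ consistent. We also obtain a finite-sample oracle inequality, the exact error exponents along the path, and guarantees for the stationary points reached by warm starts.

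## 1 Fast deconvolution in mixture models

### 1.1 Introduction

Let $y_1,\dots,y_n$ be generated by

$$
y_i\mid\mu_i\sim\phi(\cdot\mid\mu_i),\qquad \mu_i\overset{\text{i.i.d.}}{\sim}f_0, \tag{1}
$$

with a known kernel $\phi$ and an unknown mixing density $f_0$. Each observation has density $m_0=m_{f_0}$, where

$$
m_f(y)=\int\phi(y\mid\mu)f(\mu)\,d\mu .
$$

Madrid-Padilla, Polson and Scott (2015) proposed to estimate $f_0$ by penalizing derivatives of $\log f$, and to report the whole path of solutions. They proved consistency of a sieve version but gave no rate for $f_0$. They also recalled the suggestion of Carroll and Hall (1988) that the logarithmic theory for normal noise may be too pessimistic. This leaves a basic question: can the path deconvolve quickly, and if so, which densities?

We give an exact answer for the $\ell_1$ penalty and the parametric rate. Under normal noise, among densities of finite penalty on an interval, *the path is root-$n$ consistent at $f_0$ if and only if $\log f_0$ is a spline with finitely many knots*. These log-splines are dense among all densities. For $k=3$ they contain the continuous version of every spline model of Efron (2016). The path therefore has the parametric rate of each such model without being given its basis.

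The positive half of this statement does not depend on the degree of ill-posedness. It comes from a deterministic inequality in which the kernel does not appear.

## 2 Connections with earlier work

The logarithmic rates for normal deconvolution are due to Carroll and Hall (1988) and Fan (1991). Meister (2007) showed that compact support improves them to powers of $\log\log n/\log n$. Lemma 9(b) uses his idea of relying on low frequencies only. Kent and Ruppert (2022) derived rates for a quadratic roughness penalty.

Faster rates are known under other kinds of structure. Kim and Sen (2026) obtain polynomial rates when $f_0$ is itself a normal mixture. For a Laplace prior their guarantee is logarithmic, whereas Theorem 1(b) gives $n^{-1/2}$.

The closest results concern the Kiefer–Wolfowitz estimator. For finitely supported mixing laws, Zhang and Volgushev (2026) prove a parametric rate for the marginal and the rate $n^{-1/4}$ in Wasserstein distance. They also show that the likelihood ratio statistic is tight only at such laws. Han, Shen and Wu (2026) show that the estimator then has boundedly many atoms. A discrete estimator cannot converge to a density in $L_1$, so these results do not address our loss. Our count of knots adapts the use of Jensen's formula by Polyanskiy and Wu (2020).

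With direct observations, trend filtering is nearly parametric at splines (Guntuboyina et al., 2020; Ortelli and van de Geer, 2021). In linear inverse problems, spikes and splines are recovered through dual certificates built for the operator at hand (Candès and Fernandez-Granda, 2013; Bendory et al., 2014; De Castro and Mijoule, 2015). From this literature we borrow the Bregman distance (Burger and Osher, 2004) and its quadratic growth near knots. We need no certificate in the range of the operator, which matters because our problem is nonlinear in $\log f$.

Injectivity alone is known to give fast rates for sparse sequences (Flemming and Gerth, 2018) and for piecewise parametric inverse regression (Frick et al., 2014). Wang, Liu and Zhang (2014) analyze warm starts for sparse nonconvex problems.

## 3 The $\ell_1$ path

### 3.1 Overview of approach

Fix an integer $k\ge1$ and a compact interval $I$. Let $\mathcal V$ be the space of functions $\theta$ on $I$ whose distributional derivative $D^{k+1}\theta$ is a finite measure on the interior of $I$. Write $V(\theta)=\|D^{k+1}\theta\|$ for its total mass.

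Let $\mathcal F$ be the set of densities with $\log f\in\mathcal V$, and put

$$
J(f)=V(\log f),\qquad \mathcal F(M)=\{f\in\mathcal F:\|\log f\|_\infty+J(f)\le M\}.
$$

The estimate $\hat f_\tau$ is any minimizer over $\mathcal F$ of

$$
Q_\tau(f)=L_n(f)+\tau J(f),\qquad L_n(f)=-\frac1n\sum_{i=1}^n\log m_f(y_i). \tag{2}
$$

We call $f\in\mathcal F$ a *log-spline* if $D^{k+1}\log f$ has finite support. The support points are its *knots*. A set $T\subset I$ is *$\delta$-separated* if its points are at distance at least $\delta$ from each other and from the ends of $I$. The quantity

$$
\sigma_\delta(f_0)=\inf\big\{|D^{k+1}\log f_0|(I\setminus T):T\text{ is }\delta\text{-separated}\big\}
$$

is at most $J(f_0)$, and it vanishes for small $\delta$ at a log-spline. Finally, let $W(f,g)$ be the supremum of $\int\zeta\,(f-g)$ over $1$-Lipschitz functions $\zeta$.

Our main tool is the following inequality. For $f,f_0\in\mathcal F(M)$ and $\delta\le\min(1,|I|)$,

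$$
\|f-f_0\|_1\le C\delta^{-1}W(f,f_0)+\delta^{k+1}\big\{J(f)-J(f_0)+3\sigma_\delta(f_0)\big\}, \tag{3}
$$

where $C$ depends only on $k$, $I$ and $M$. Thus a departure from a log-spline is either visible at a fixed coarse scale, where the likelihood detects it, or is paid for linearly by the penalty.

### 3.2 Binned counts

A histogram with bins $I_j$ is another instance of (1), with kernel $\int_{I_j}\phi(y\mid\mu)\,dy$. Theorem 2 does not assume identifiability, so it applies to this kernel too. We will see that the number of bins need not grow with $n$.

### 3.3 Stationary points and warm starts

The likelihood term in (2) is convex in $f$ and the penalty is convex in $\log f$, but their sum need not be convex in either. Call $f$ *stationary at $\tau$* if, for each $h\in\mathcal V$, the function $t\mapsto Q_\tau(fe^{th}/\int fe^{th})$ has a nonnegative right derivative at zero. With

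$$
S_f(\mu)=\frac1n\sum_{i=1}^n\frac{\phi(y_i\mid\mu)}{m_f(y_i)}-1,
$$

a stationary point satisfies

$$
\int h f S_f\le\tau\lim_{t\downarrow0}\frac{V(\log f+th)-V(\log f)}{t}\le\tau V(h)\qquad(h\in\mathcal V). \tag{4}
$$

A *warm-started path* uses values $\tau_0>\tau_1>\cdots$ with $\tau_{j}\ge\tau_{j-1}/2$. It starts from $f^{(0)}$ with $Q_{\tau_0}(f^{(0)})\le\inf Q_{\tau_0}+\tau_0$. For $j\ge1$, $f^{(j)}$ is any stationary point at $\tau_j$ with $Q_{\tau_j}(f^{(j)})\le Q_{\tau_j}(f^{(j-1)})$.

## 4 Sensitivity across the path

In a data analysis with the $\ell_2$ penalty, Madrid-Padilla et al. (2015) observed that the fitted marginal hardly moves along the path while the fitted mixing density changes greatly. For the $\ell_1$ penalty this effect has exact exponents. Take normal noise, a log-spline with at least one knot, and $\tau=n^{-\gamma}$. Theorem 4 gives the following $L_1$ errors, up to factors $n^{o(1)}$.

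| | $0<\gamma\le1/2$ | $1/2\le\gamma<1$ |
|---|---|---|
| Marginal density | $n^{-\gamma}$ | $n^{-1/2}$ |
| Mixing density | $n^{-\gamma}$ | $n^{-(1-\gamma)}$ |

On the second half of the path, the marginal error stays at the parametric exponent. The error in $f_0$ meanwhile passes through every slower exponent.

## 5 Theoretical properties

**Assumptions and definitions.**

**Assumption 1.** For each $y$, the map $\mu\mapsto\phi(y\mid\mu)$ is absolutely continuous on $I$, and for some finite $\kappa$,

$$
\int\frac{\int_I\{\partial_\mu\phi(y\mid\mu)\}^2d\mu}{\int_I\phi(y\mid\mu)\,d\mu}\,dy\le\kappa^2 .
$$

**Assumption 2.** Distinct probability measures on $I$ have distinct marginals.

Here $dy$ is any dominating measure. Assumption 1 follows from $\int\sup_\mu(\partial_\mu\phi)^2/\phi\,dy<\infty$. It covers normal, Laplace, logistic and Student noise, and the Poisson kernel with $I\subset(0,\infty)$. Assumption 2 is automatic for a location kernel $\phi(y-\mu)$, by Lemma 9(b).

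We measure ill-posedness by the smallest $\Lambda(\varepsilon)\in[1,\infty]$ such that all densities on $I$ satisfy

$$
W(f,g)\le\varepsilon\|f-g\|_1+\Lambda(\varepsilon)\|m_f-m_g\|_1. \tag{5}
$$

Our main result is the following.

**Theorem 1.** *Fix any $b>0$ and let $\tau=b/\sqrt n$.*

*(a) Suppose Assumptions 1 and 2 hold and $f_0$ is a log-spline. Then $\hat f_\tau$ exists with probability tending to one, and*

$$
\|\hat f_\tau-f_0\|_1=O_P(n^{-1/2}).
$$

*(b) Suppose the kernel is standard normal, $I$ is replaced by $\mathbb R$, and $f_0$ is a log-spline on $\mathbb R$. Then the same rate holds for every $\hat f$ with $Q_\tau(\hat f)\le\inf Q_\tau+1/n$.*

*(c) Suppose the kernel is standard normal, $I$ is compact, and $f_0\in\mathcal F$ is not a log-spline. Then, in probability,*

$$
\sqrt n\,\inf\{\|f-f_0\|_1: f\text{ is stationary at some }\tau'>0\}\to\infty .
$$

Part (b) covers Laplace priors for $k=1$, and normal and Huber priors for $k=2$. Part (c) allows the tuning parameter to be chosen by an oracle. In part (a), the plug-in posterior mean also has regret $O_P(1/n)$; see Section A.4.

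Part (a) follows from a finite-sample bound that applies to all $f_0$.

**Theorem 2.** *Suppose Assumption 1 holds, and fix $M_0$, $b>0$ and $\alpha\in(0,1)$. There are positive constants $c,C,\delta_0$, depending only on $k,I,\kappa,M_0,b,\alpha$, with the following property. For each $n$ and $f_0\in\mathcal F(M_0)$, with probability at least $1-\alpha$,*

$$
\|f-f_0\|_1\le C\big\{\delta^{k+1}\sigma_\delta(f_0)+\tau\,\delta^{-k-3}\Lambda(c\delta)^2\big\} \tag{6}
$$

*simultaneously for all $\tau\ge b/\sqrt n$, all $\delta\le\delta_0$, and all $f\in\mathcal F$ with $Q_\tau(f)\le Q_\tau(f_0)$.*

For a log-spline and given $\alpha$, one fixed $\delta$ removes the first term. By Lemma 9(c), a sufficiently fine fixed histogram then also gives a bound $C/\sqrt n$.

The next result allows the number of knots to grow, and shows that both terms in (6) are needed. Put $\epsilon_n=\log\log n/\log n$. Let $\mathcal S_\delta$ be the set of log-splines in $\mathcal F(M_0)$ with $\delta$-separated knots.

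**Corollary 3.** *Let $\tau=b/\sqrt n$, with $n$ large and $\delta$ below a small constant.*

*(a) For a location kernel satisfying Assumption 1, with probability at least $1-\alpha$,*

$$
\|\hat f_\tau-f_0\|_1\le
\begin{cases}
C\epsilon_n^{k+1}, & f_0\in\mathcal F(M_0),\\
\exp(C\delta^{-1}\log\delta^{-1})\,n^{-1/2}, & f_0\in\mathcal S_\delta .
\end{cases}
$$

*(b) Let the kernel be normal and $M_0>|\log|I||$. Every estimator has, at some $f_0\in\mathcal S_\delta$ and with probability at least $1/4$, an $L_1$ error of at least*

$$
c\min\{\delta^{k+1},\ \exp(c\delta^{-1}\log\delta^{-1})\,n^{-1/2}\}.
$$

*(c) Let the kernel be normal and $f_0\in\mathcal F$. With probability tending to one, every stationary point at any $\tau'\ge1/n$ is a log-spline with at most $C/\epsilon_n$ knots. If $(\log f_0)^{(k+1)}$ is continuous and nonzero on some subinterval, all these points have $L_1$ error at least $c\epsilon_n^{k+1}$.*

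The rate is therefore $n^{-1/2+o(1)}$ whenever $\delta/\epsilon_n\to\infty$. The exponents announced in Section 4 come next.

**Theorem 4.** *Let the kernel be normal, let $f_0$ be a log-spline with at least one knot, and let $\tau=n^{-\gamma}$ with $0<\gamma<1$. Then*

$$
\|\hat f_\tau-f_0\|_1=n^{-\min(\gamma,\,1-\gamma)+o_P(1)},\qquad
\|m_{\hat f_\tau}-m_0\|_1=n^{-\min(\gamma,\,1/2)+o_P(1)} .
$$

Finally, the fast rate does not require a global minimization at $\tau=b/\sqrt n$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $f_0\in\mathcal F(M_0)$. Fix $b$ and $\alpha$.*

*(a) If $k\ge2$, Theorem 2 holds for all stationary points in $\mathcal F(M)$, with constants that also depend on $M$.*

*(b) If $k=1$, the kernel is normal and $f_0$ is a log-spline, then all stationary points in $\mathcal F(M)$ at $\tau=b/\sqrt n$ are uniformly within $O_P(n^{-1/2})$ of $f_0$ in $L_1$.*

*(c) There are $\tau_*>0$ and $M$, independent of $n$, such that with probability at least $1-\alpha$ every warm-started path with $\tau_0\le\tau_*$ has $f^{(j)}\in\mathcal F(M)$ whenever $j\ge1$ and $\tau_j\ge b/\sqrt n$.*

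## 6 Discussion

At a log-spline, ill-posedness affects the constant in the error of the $\ell_1$ path but not its rate. Under normal noise this property characterizes log-splines. At a smooth density that is not log-polynomial of degree at most $k$, the same estimator has error of exact order $\epsilon_n^{k+1}$.

The results have limits. The constant grows rapidly as the knots become denser, which Corollary 3(b) shows is unavoidable. Warm starts need one approximate global solution, at a tuning parameter and tolerance that do not depend on $n$. We treat the continuous problem with exact bin probabilities, and do not analyze the midpoint grid used in software. The case $k=0$, the $\ell_2$ penalty and a converse on the whole line are not covered.

## References

Bendory, T., Dekel, S. and Feuer, A. (2014). Exact recovery of non-uniform splines from the projection onto spaces of algebraic polynomials. arXiv:1412.6254.

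Burger, M. and Osher, S. (2004). Convergence rates of convex variational regularization. *Inverse Problems* 20.

Candès, E. and Fernandez-Granda, C. (2013). Super-resolution from noisy data. *J. Fourier Anal. Appl.* 19.

Carroll, R. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* 83.

De Castro, Y. and Mijoule, G. (2015). Non-uniform spline recovery from small degree polynomial approximation. *J. Math. Anal. Appl.* 430.

DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.

Efron, B. (2016). Empirical Bayes deconvolution estimates. *Biometrika* 103.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Flemming, J. and Gerth, D. (2018). Injectivity and weak\*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization. *J. Inverse Ill-Posed Probl.* 26.

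Frick, S., Hohage, T. and Munk, A. (2014). Asymptotic laws for change point estimation in inverse regression. *Statist. Sinica* 24.

Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* 48.

Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Kent, D. and Ruppert, D. (2022). Smoothness-penalized deconvolution (SPeD) of a density estimate. arXiv:2205.09800.

Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

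Madrid-Padilla, O.-H., Polson, N. and Scott, J. (2015). A deconvolution path for mixtures. arXiv:1511.06750.

Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* 16.

Ortelli, F. and van de Geer, S. (2021). Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.* 49.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Wang, Z., Liu, H. and Zhang, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Ann. Statist.* 42.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

## A Technical supplement

### A.1 Conventions

For a candidate density $f$, write

$$
u=\log f-\log f_0,\qquad \nu=D^{k+1}\log f,\qquad \nu_0=D^{k+1}\log f_0,\qquad r=m_f/m_0-1,
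$$

$$
E=\|f-f_0\|_1,\qquad \Delta=\|m_f-m_0\|_1\le E,\qquad W=W(f,f_0).
$$

Let $P$ be the law of $y_1$ and $P_n$ the empirical measure. Probabilities are outer probabilities where needed. Take $R_0$ with $I\subset[-R_0,R_0]$. Constants $c,C$ do not depend on $n$, $\tau$ or $f$, nor on $\delta$ unless it has been fixed.

On $\mathcal F(M)$, the function $\log f$ and its first $k$ derivatives are uniformly bounded, so $E\asymp\|u\|_1$.

We use the inequalities of Jackson, Markov and Bernstein (DeVore and Lorentz, 1993). We also use two other standard facts. The coefficients of a polynomial of degree $N\ge1$ are at most $C^N$ times its $L_2(I)$ norm. For $p\in\{1,\infty\}$, $0<j<l$ and $0<t\le|I|$,

$$
t^j\|v^{(j)}\|_p\le C\big(\|v\|_p+t^l\|v^{(l)}\|_p\big), \tag{A1}
$$

where $v^{(l)}$ may be a measure if $p=1$.

### A.2 The stability inequality

**Lemma 6.** *Let $v\in\mathcal V$ on $[-1,1]$ and $\pi=D^{k+1}v$. Put*

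$$
\beta(v)=\int_{x\ne0}(x^2d\pi_++d\pi_-),\qquad
\|v\|_*=\sup\Big\{\int\zeta v:\zeta(\pm1)=0,\ |\zeta'|\le1\Big\}.
$$

*(a) For $j\le k-1$, $\|v^{(j)}\|_1\le C\{\|v\|_1+\beta(v)\}$.*

*(b) For each $\varepsilon>0$ there is $C_\varepsilon$ such that $\|v\|_1\le\varepsilon\beta(v)+C_\varepsilon\|v\|_*$.*

*Proof.* For $0<z<1$, Taylor's formula from the right endpoint gives

$$
v(z)=p(z)+(-1)^{k+1}\int_{(z,1)}\frac{(x-z)^k}{k!}\,d\pi(x),\qquad \deg p\le k .
$$

For $j\le k-1$, the $j$th derivative of the integral has $L_1(0,1)$ norm at most $\int_{(0,1)}x^{k+1-j}d|\pi|\le\beta(v)$. Hence the coefficients of $p$ are at most $CK$, where $K=\|v\|_1+\beta(v)$. On $(-1,0)$ we expand from the left endpoint. This proves (a).

The same formulas give $|v|+|v'|\le CK/t^2$ on $t\le|z|\le1$. They also give $v\ge-CK$ everywhere. Indeed, for $k\ge2$ the integral is at most $\beta(v)$ in absolute value. For $k=1$, only $\pi_-$ contributes negatively to it.

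Suppose (b) fails. Then there are $v_l$ with $\|v_l\|_1=1$, $\beta(v_l)\le1/\varepsilon$ and $\|v_l\|_*\to0$. These functions tend to zero as distributions. By the Arzelà–Ascoli theorem they tend to zero uniformly on $t\le|z|\le1$, for each $t>0$. With $\zeta=1-|z|$,

$$
(1-t)\int_{-t}^t|v_l|\le\int_{-t}^t\zeta v_l+2\int_{-t}^t(v_l)_-\le o(1)+C(1+1/\varepsilon)t .
$$

The left side tends to $1-t$. This is a contradiction for small $t$. ∎

Now let $\delta\le\min(1,|I|)$, let $T$ be $\delta$-separated, and put $s=|\nu_0|(I\setminus T)$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$ and $0\le\chi(x)\le1-x^2$. Let $a_t=\pm1$ be the sign of $\nu_0\{t\}$, chosen arbitrarily if this mass is zero. Define

$$
\eta(\mu)=\sum_{t\in T}a_t\,\chi\Big(\frac{3(\mu-t)}{\delta}\Big),\qquad
\rho=|\nu|-\eta\nu,\qquad \rho_0=|\nu_0|-\eta\nu_0,\qquad B=\|\rho\| .
$$

Both measures are nonnegative, and $\|\rho_0\|\le2s$.

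**Lemma 7.** *For $f,f_0\in\mathcal F(M)$, $j\le k-1$ and $\varepsilon>0$,*

$$
J(f_0)-J(f)\le2s-B+C\delta^{-k-1}\|u\|_1, \tag{A2}
$$

$$
\|u^{(j)}\|_1\le C\delta^{-j}\{\|u\|_1+\delta^{k+1}(B+s)\}, \tag{A3}
$$

$$
\|u\|_1\le\varepsilon\delta^{k+1}(B+s)+C_\varepsilon\delta^{-1}W. \tag{A4}
$$

*Proof.* We have $J(f_0)-J(f)=\|\rho_0\|-B-\int\eta\,dD^{k+1}u$. Integration by parts gives (A2).

Partition $I$ into the cells $[t-\delta/3,t+\delta/3]$ for $t\in T$, and further cells of length between $\delta/3$ and $2\delta/3$. On a cell with center $z$ and half-length $\ell$, put $v(x)=\pm u(z+\ell x)$, using the sign $a_t$ on the cell around $t$. Since $\rho=(1-\eta)\nu_++(1+\eta)\nu_-$,

$$
\beta(v)\le\ell^k(\rho+|\nu_0|)(\text{open cell}\setminus T).
$$

Summing Lemma 6(a) over the cells gives (A3). Summing Lemma 6(b) gives

$$
\|u\|_1\le\varepsilon\delta^{k+1}(B+s)+C_\varepsilon\int\zeta u .
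$$

Here $\zeta$ is pieced together from the extremal test functions. It vanishes at the ends of each cell, and satisfies $|\zeta|\le1$ and $|\zeta'|\le C/\delta$.

Finally, $u=\omega(f-f_0)$, where $1/\omega=\int_0^1f^tf_0^{1-t}dt$. Both $\omega$ and $\omega'$ are bounded, so $\zeta\omega$ is $C/\delta$-Lipschitz. This gives (A4). ∎

To obtain (3), use $E\le e^M\|u\|_1$. Combine (A2) with (A4) for $\varepsilon=1/(C+e^M)$, where $C$ is the constant in (A2), and take the infimum over $T$.

**Lemma 8.** *Let $f_0\in\mathcal F(M_0)$. There is $w_0=w_0(k,I,M_0)>0$ such that $J(f)\le M_1$ and $W\le w_0$ imply $f\in\mathcal F(M)$, with $M=M(k,I,M_0,M_1)$.*

*Proof.* The function $\log f$ is within $CM_1$ of a polynomial of degree at most $k$. Fix $k+1$ disjoint closed subintervals. Testing against tent functions shows that each has $f$-mass in $[c,1]$ if $w_0$ is small. Each therefore contains a point where $|\log f|\le C$. Lagrange interpolation at these points bounds the polynomial. ∎

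### A.3 Bounds for the kernel and the likelihood

**Lemma 9.** *(a) Under Assumptions 1 and 2, $\Lambda(\varepsilon)<\infty$ for all $\varepsilon>0$.*

*(b) For any location kernel, $\Lambda(\varepsilon)\le\exp(C\varepsilon^{-1}\log\varepsilon^{-1})$ for $\varepsilon\le1/2$.*

*(c) Suppose Assumptions 1 and 2 hold and $dy$ is Lebesgue measure on $\mathbb R$. Binning preserves Assumption 1 with the same $\kappa$. Given $\varepsilon$, every sufficiently fine and wide histogram has $\Lambda_{\rm bin}(2\varepsilon)\le\Lambda(\varepsilon)$.*

*Proof.* (a) Otherwise there are $h_l$ with $\int h_l=0$, $\|h_l\|_1=1$ and $\|m_{h_l}\|_1\to0$, and $1$-Lipschitz $\zeta_l$ with $\int\zeta_lh_l\ge\varepsilon$. Subtract constants from the $\zeta_l$ and pass to a subsequence. Then $\zeta_l$ converges uniformly, and $h_l$ converges weakly to a nonzero signed measure $h$ of total mass zero. Continuity in $\mu$ and Fatou's lemma give $m_h=0$. The Jordan decomposition of $h$ contradicts Assumption 2.

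(b) Choose $t_0\le1/R_0$ so that the characteristic function of $\phi$ has modulus at least $1/2$ on $[-t_0,t_0]$. For such frequencies,

$$
\Big|\int e^{it\mu}(f-g)\Big|\le2\|m_f-m_g\|_1 .
$$

The variable $x=(N/t_0)\sin(t_0\mu/N)$ has derivative in $[1/2,1]$ on $[-R_0,R_0]$. By Jackson's theorem, a $1$-Lipschitz $\zeta$ with $\zeta(0)=0$ is within $C/N$ of a polynomial in $x$ of degree $N$, with coefficients at most $C^N$. Expanding the sines writes this polynomial as a combination of $e^{it\mu}$, $|t|\le t_0$, whose coefficients have total modulus at most $(CN)^N$. Thus $\Lambda(C/N)\le(CN)^N$.

(c) The first claim follows from the Cauchy–Schwarz inequality on each bin. Let $\Pi$ average over each bounded bin and vanish on the two outer bins. Put $\omega=\sup_\mu\|\phi(\cdot\mid\mu)-\Pi\phi(\cdot\mid\mu)\|_1$. By Scheffé's lemma the kernels form a compact subset of $L_1$, so $\omega\to0$ as the histogram becomes fine and wide. Since $\|m_h\|_1\le\|\Pi m_h\|_1+\omega\|h\|_1$, it suffices that $\omega\Lambda(\varepsilon)\le\varepsilon$. ∎

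For a signed measure $h$, put $r_h=m_h/m_0$. Define

$$
Z_n=\sup_{h(I)=0,\ \|h\|\le1}\max\big\{|(P_n-P)r_h|,\ \big|(P_n-P)|r_h|\big|\big\},\qquad \ell_n=\frac{\log^3n}{n}.
$$

Taking $h$ to be a point mass minus $f_0$ shows that $\sup_I|S_{f_0}|\le2Z_n$.

**Lemma 10.** *(a) Under Assumption 1, $\mathbb EZ_n\le C/\sqrt n$ uniformly over $f_0\in\mathcal F(M_0)$. If $Z_n\le1$, every density $f$ on $I$ satisfies*

$$
L_n(f)-L_n(f_0)\ge\Delta^2/16-2Z_nE. \tag{A5}
$$

*(b) Let the kernel be normal and let $f_0$ have an exponential moment. With probability tending to one, every density $f$ on $\mathbb R$ satisfies*

$$
L_n(f)-L_n(f_0)\ge c\Delta^2-C\ell_n. \tag{A6}
$$

*Proof.* (a) Let $X(y)=\partial_\mu\phi(y\mid\cdot)/m_0(y)\in L_2(I)$. Then $P\|X\|_2^2\le e^{M_0}\kappa^2$. Integration by parts gives $r_h=-\langle H,X\rangle$, where $H$ is the distribution function of $h$ and $|H|\le1$. The Rademacher average of the class $\{r_h\}$ is therefore at most $(|I|\,P\|X\|_2^2/n)^{1/2}$. Symmetrization and contraction (Ledoux and Talagrand, 1991) bound $\mathbb EZ_n$.

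Put $t=Z_nE\le2$. Then $P_nr\le t$ and $P_n|r|\ge\Delta-t$. Also $P_n(\sqrt{1+r}+1)^2\le8$, so the Cauchy–Schwarz inequality gives

$$
P_n(\sqrt{1+r}-1)^2\ge(\Delta-t)_+^2/8\ge\Delta^2/16-t/4 .
$$

Now use $\log(1+r)\le r-(\sqrt{1+r}-1)^2$.

(b) Choose $A_n=C\log n$ with $P(|y|>A_n)\le n^{-2}$. Let $G$ be obtained by moving the mass $p$ that $f$ puts outside $[-A_n,A_n]$ to the nearest endpoint. If all $|y_i|\le A_n$, then $L_n(G)\le L_n(f)$. With $\Delta_G=\|m_G-m_0\|_1$ we have $p/2\le\Delta_G+n^{-2}$, and hence $\Delta\le5\Delta_G+4n^{-2}$.

By Theorem 3.1 of Ghosal and van der Vaart (2001), the normal mixtures over $[-A_n,A_n]$ are covered by $N\le\exp(C\log^3n)$ brackets of $L_1$ size $n^{-2}$. An upper bracket $\bar m$ for $m_G$ satisfies $\int\sqrt{\bar m m_0}\le1-\Delta_G^2/8+1/n$. By Markov's inequality, with probability at least $1-1/n$ all upper brackets satisfy

$$
\tfrac12P_n\log(\bar m/m_0)\le\log\int\sqrt{\bar m m_0}+n^{-1}\log(nN).
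$$

This gives (A6). ∎

### A.4 Proof of Theorem 2 and Theorem 1(a)

Choose $A$ so that the event $\Omega=\{Z_n\le Ab/\sqrt n\}$ has probability at least $1-\alpha$. On $\Omega$ we have $Z_n\le A\tau$.

**Step 1.** We first prove an implication that will be used several times. Suppose $f,f_0\in\mathcal F(M)$ and, for some $s'\ge s$,

$$
L_n(f)-L_n(f_0)\le\tau\big\{C_1s'-c_1B+C_1\delta^{-k-1}\|u\|_1\big\}. \tag{A7}
$$

Put $\lambda=\tau\delta^{-k-1}$. By (A4) with small $\varepsilon$, followed by (5) at $c\delta$ with small $c\le1$,

$$
C_1\|u\|_1+E\le\tfrac{c_1}2\delta^{k+1}(B+s)+\tfrac12E+C\delta^{-1}\Lambda(c\delta)\Delta .
$$

Therefore

$$
L_n(f)-L_n(f_0)+\tfrac{c_1}2\tau B+\tfrac12\lambda E\le C\tau s'+C\lambda\delta^{-1}\Lambda(c\delta)\Delta. \tag{A8}
$$

Suppose also that $Z_n\le A\tau\le1$ and $\delta^{-k-1}\ge8A$. Then $2Z_nE\le\lambda E/4$. Insert (A5) and use $x\Delta-\Delta^2/16\le4x^2$ to get

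$$
E+\delta^{k+1}B\le C\big\{\delta^{k+1}s'+\tau\delta^{-k-3}\Lambda(c\delta)^2\big\}. \tag{A9}
$$

**Step 2.** Take $M\ge M_0$ from Lemma 8 with $M_1=M_0+4A$, and take $c$ from Step 1. Choose $\delta_0\le\min(1,|I|,w_0/4)$ with $\delta_0^{-k-1}\ge8A$. Since $E\le2$, we may assume that $\tau\Lambda(c\delta)^2$ is below a small constant, as (6) is otherwise trivial. In particular $A\tau\le1$.

Let $Q_\tau(f)\le Q_\tau(f_0)$. By (A5), $\Delta^2/16+\tau J(f)\le\tau M_1$. Thus $J(f)\le M_1$ and $W\le2c\delta+\Lambda(c\delta)\Delta\le w_0$, so $f\in\mathcal F(M)$. By (A2), inequality (A7) holds with $s'=s$. Taking the infimum over $T$ in (A9) proves Theorem 2.

**Step 3.** Let Assumption 2 hold and $\tau=b/\sqrt n$. On $\Omega$ and for large $n$, Step 2 and Lemma 9(a) place $\{Q_\tau\le Q_\tau(f_0)\}$ inside $\mathcal F(M)$. That set is compact under uniform convergence, and $Q_\tau$ is lower semicontinuous on it. So a minimizer exists.

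If $f_0$ is a log-spline, fix $\delta\le\delta_0$ for which its knots are $\delta$-separated. Then (6) is at most $C/\sqrt n$. Since $\alpha$ is arbitrary, Theorem 1(a) follows. ∎

For the claim about regret, let $\bar\mu_f(y)$ be the posterior mean under $f$. Then

$$
|\bar\mu_f-\bar\mu_{f_0}|=\frac1{m_0}\Big|\int(\mu-\bar\mu_f)\phi(y\mid\mu)(f_0-f)\,d\mu\Big|\le CE\,(1+\|X\|_2).
$$

Hence $P(\bar\mu_f-\bar\mu_{f_0})^2\le CE^2$.

### A.5 Proof of Theorem 1(b)

Write $f=\hat f$. Let $T$ be the set of knots of $f_0$, fix $\delta\le1$ below their spacing, and define $\eta$ and $B$ on $\mathbb R$. Here $s=0$. Take $R_0\ge2$ with $T\subset[-R_0+2,R_0-2]$. In each tail, $\log f_0$ is a polynomial that tends to $-\infty$. The statements below hold with probability tending to one.

**Step 1.** By (A6), $J(f)\le J(f_0)+1$ and $\Delta\le Cn^{-1/4}$.

Let $\zeta$ be $1$-Lipschitz and supported in $[-R,R]$. Convolve it with a band-limited approximate identity and use $|\int e^{it\mu}(f-f_0)|\le e^{t^2/2}\Delta$. This gives

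$$
\Big|\int\zeta(f-f_0)\Big|\le\varepsilon E+C_{\varepsilon,R}\Delta .
$$

The proofs of Lemmas 7 and 8 use $W$ only through such test functions. Hence, for each fixed $R\ge R_0$, $\log f$ is bounded on $[-R,R]$ and

$$
\|u\|_{L_1[-R,R]}\le\varepsilon(B+E)+C_{\varepsilon,R}\Delta .
$$

**Step 2.** Let $p_j=\inf_{[j,j+1]}f_0$. Put $w=\max(1,p_j^{-3/4})$ on $[j,j+1)$, and $U=\int f_0w|u|$. The function $f_0w$ has exponentially decaying tails. Also $E=2\int(f_0-f)_+\le2U$.

Outside $[-R_0+1,R_0-1]$, the measure $|D^{k+1}u|$ has mass at most $B$. Taylor's formula therefore gives

$$
|u(\mu)|\le C(B+\|u\|_{L_1[-R_0,R_0]})|\mu|^k\le C(B+U)|\mu|^k\qquad(|\mu|\ge R_0). \tag{A10}
$$

In particular $U$ is finite. Split its integral at a large $R$, and use Step 1 inside and (A10) outside. For every $\varepsilon>0$ we obtain

$$
U\le\varepsilon B+C_\varepsilon\Delta. \tag{A11}
$$

As in (A2), $J(f_0)-J(f)\le-B+CU$. Thus

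$$
L_n(f)-L_n(f_0)+\tau B/2\le C\tau\Delta+1/n. \tag{A12}
$$

Together with (A6), this gives $B+U\le Cn^{-1/2}\log^3n$.

**Step 3.** It remains to remove the logarithm. Define $Z_n'$ as $Z_n$, but over the class $\{h:\int w|h|\le1\}$. On $[j,j+1]$, split $h$ into a constant and a part of mean zero. The proof of Lemma 10(a) then bounds the Rademacher average over the $L_1$ unit ball of this cell by $C(np_j)^{-1/2}$. Summing over cells,

$$
\mathbb EZ_n'\le Cn^{-1/2}\sum_jp_j^{1/4}\le Cn^{-1/2}.
$$

Let $h$ be the restriction of $f-f_0$ to $|\mu|\le\log^2n$. By Steps 1 and 2, $u$ is bounded there, so $\int w|h|\le CU$. Since $\max|y_i|\le C\log n$, we have $|r-r_h|\le n^{-2}$ at every observation.

The $f_0$-mass of $|\mu|>\log^2n$ is at most $n^{-2}$. Hence $\int h\le n^{-2}$, and $\|f-f_0-h\|_1\le|\int h|+2n^{-2}$. It follows that $\Delta\le2\|m_h\|_1+2n^{-2}$.

With $t=CZ_n'U+2n^{-2}$, we therefore have $P_nr\le t$ and $P_n|r|\ge\Delta/2-t$. The proof of (A5) gives

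$$
L_n(f)-L_n(f_0)\ge\Delta^2/64-2t .
$$

On the event $Z_n'\le A\tau$, combine this with (A12) and with (A11) for $\varepsilon$ small in terms of $A$. The result is $\Delta^2+\tau B\le C_A/n$. So $E\le2U\le C_A/\sqrt n$. The event has probability close to one when $A$ is large. ∎

### A.6 Proof of Theorem 1(c)

**Step 1.** We bound the number of knots of a point $f$ that is stationary at $\tau$. Put

$$
\xi(x)=\frac1\tau\int_I\frac{(\mu-x)_+^k}{k!}f(\mu)S_f(\mu)\,d\mu .
$$

Taking $h=\pm(\cdot-x)_+^k/k!$ in (4) gives $|\xi|\le1$. Taking polynomial $h$ shows that $fS_f$ annihilates polynomials of degree at most $k$. By Taylor's formula, $\int(\log f)fS_f=\tau\int\xi\,d\nu$. The choice $h=-\log f$ now gives $\int\xi\,d\nu\ge\|\nu\|$.

Thus $|\xi|=1$ and $\xi'=0$ at each interior point of the support of $\nu$. In particular,

$$
\nu\ne0\quad\Longrightarrow\quad\sup_I|S_f|\ge c\tau. \tag{A13}
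$$

Since $\xi^{(k+1)}=\pm fS_f/\tau$, Rolle's theorem bounds the number of support points by $k$ plus the number of zeros of $S_f$ in $I$. The function $S_f$ is entire and tends to $-1$ along the real axis. Apply Jensen's formula around a maximizer of $|S_f|$ on $I$. For $R\ge8R_0$,

$$
\#\text{knots}\le k+\frac{\log\big(\sup_{|z|\le R}|S_f|\,/\sup_I|S_f|\big)}{\log(R/4R_0)}. \tag{A14}
$$

We will use three elementary facts. First, every density $f$ on $I$ satisfies

$$
|\phi(y-z)|/m_f(y)\le\exp(2R|y|+R^2)\qquad(|z|\le R). \tag{A15}
$$

Second, put $g_z=\phi(\cdot-z)/m_0$. Since $f_0$ is bounded below and $\log\phi(y-\mu)$ is $(|y|+R_0)$-Lipschitz in $\mu$, we have $g_\mu(y)\le C(1+|y|)$ for $\mu\in I$. Hence $|r(y)|\le CE(1+|y|)$. Third,

$$
S_f(z)=(P_n-P)g_z-P_n\Big[g_z\frac r{1+r}\Big]. \tag{A16}
$$

**Step 2.** Suppose the conclusion fails. Then there are $K$ and $\alpha>0$ such that, along a subsequence and with probability at least $\alpha$, some stationary point has $E\le K/\sqrt n$. With probability tending to one, all such points satisfy $P_n\{r/(1+r)\}^2\le C^2K^2/n$.

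Fix $R=8R_0$. By (A15), $\mathbb E|(P_n-P)g_z|^2\le C/n$ for $|z|\le2R$. Apply Cauchy's formula to the first term of (A16) and the Cauchy–Schwarz inequality to the second. This gives $\sup_{|z|\le R}|S_f|=O_P(n^{-1/2})$, uniformly over these points.

**Step 3.** We prove a matching lower bound on $I$. The map $p\mapsto r_p$ is injective. So for any $l$ there are polynomials $p_1,\dots,p_l$ on $I$, with zero integrals, for which $\psi_j=r_{p_j}$ are orthonormal in $L_2(P)$. Then

$$
\sqrt n\int p_jS_f=\sqrt n\,P_n\psi_j-\sqrt n\,P_n\Big[\psi_j\frac r{1+r}\Big],\qquad j\le l .
$$

The first vector on the right converges in law to $N(0,\mathrm{Id}_l)$. The empirical Gram matrix tends to the identity, so the second vector has norm at most $2CK$ with probability tending to one. Choose $l$ so that the normal vector has norm above $2CK+1$ with probability greater than $1-\alpha/2$. With that limiting probability, $\sup_I|S_f|\ge c/\sqrt n$ for all the points considered.

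**Step 4.** By (A14), with positive probability one of these points has a number of knots bounded independently of $n$. Thus $f_0$ is an $L_1$ limit of log-splines with boundedly many knots.

Pass to a subsequence along which the knots converge and the densities converge almost everywhere. On any closed interval that avoids the limiting knots, $\log f_0$ is an almost everywhere limit of polynomials of degree at most $k$. It is therefore such a polynomial. So $f_0$ is a log-spline, a contradiction. ∎

### A.7 Proof of Corollary 3

(a) Insert Lemma 9(b) into (6). For the first bound, take $\delta=C'\epsilon_n$ with $C'$ so large that $\Lambda(c\delta)\le n^{1/20}$.

(b) Let $H_i$ be the Hermite polynomials, so that $m_h=\phi\sum_i(\int\mu^ih)H_i/i!$. For a density $g$ on $I$, translate so that $g$ has mean zero. Jensen's inequality gives $m_g\ge c\phi$. By orthogonality, for $j\ge1$,

$$
\int\frac1{m_g}\Big(m_h-\phi\sum_{i<j}\frac{\int\mu^ih}{i!}H_i\Big)^2\le C\sum_{i\ge j}\frac{(\int\mu^ih)^2}{i!}\le\frac{C^j}{j!}\|h\|_1^2. \tag{A17}
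$$

Split $I$ into $N=\lfloor|I|/\delta\rfloor$ equal cells. The splines of degree $k$ on this partition form a space of dimension $N+k$. By the Borsuk–Ulam theorem, for each $t>0$ it contains $\theta$ with $\|\theta\|_1=t$ and $\int\mu^i\sinh\theta=0$ for $0\le i<N$. The densities $f_\pm=e^{\pm\theta}/\int\cosh\theta$ then share all moments of order below $N$.

Equivalence of norms on each cell gives $\|\theta\|_\infty+V(\theta)\le Ct\delta^{-k-1}$. So for $t\le c\delta^{k+1}$ we have $f_\pm\in\mathcal S_\delta$ and $\|f_+-f_-\|_1\asymp t$. By (A17), the $\chi^2$ divergence between their marginals is at most $C^Nt^2/N!$. Le Cam's two-point bound with

$$
t=c\min\big\{\delta^{k+1},\ (N!/(C^Nn))^{1/2}\big\}
$$

proves the claim.

(c) With probability tending to one, $\max|y_i|\le2\sqrt{\log n}$. Apply (A13)–(A15) with $R=\sqrt{\log n}$. This bounds the number of knots by $N=\lceil C/\epsilon_n\rceil$.

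Split a subinterval on which $|(\log f_0)^{(k+1)}|\ge c$ into $2N$ equal cells. At least $N$ of them have no knot in their interior, and on those $|u^{(k+1)}|\ge c$. On at least half of each such cell, $|u|\ge c'N^{-k-1}$. Otherwise we could find $k+2$ points, spaced at order $1/N$, at which the divided difference of $u$ is too small. Finally, $|f-f_0|\ge c\min(1,|u|)$. ∎

### A.8 Proof of Theorem 4

**Step 1.** We begin with the upper bounds. Note that $\ell_n=o(\tau)$. By (A6), any $f$ with $Q_\tau(f)\le Q_\tau(f_0)$ has $J(f)\le J(f_0)+1$ and $\Delta^2\le C\tau$. Lemmas 8 and 9 give $f\in\mathcal F(M)$, so a minimizer $f=\hat f_\tau$ exists. Apply (A8) with fixed $\delta$ and $s'=0$, and use (A6). With probability tending to one,

$$
\Delta^2+\tau E\le C(\tau^2+\ell_n).
$$

This proves both upper bounds. In particular $E\le n^{-c}$ and $\max_i|r(y_i)|\to0$.

**Step 2.** Next we bound $\Delta$ from below. By (A16),

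$$
\sup_I|S_f-S_{f_0}|\le C\sqrt{\log n}\,(\Delta+Z_nE).
$$

Since $f_0$ has a knot, the limit argument in Step 4 of Section A.6 shows that $f$ has one too. So (A13) applies. As $\sup_I|S_{f_0}|\le2Z_n$, we get $\Delta\ge n^{-\gamma-o_P(1)}$ when $\gamma<1/2$.

For any $\gamma$, (4) gives $\int\mu fS_f=0$. Hence

$$
\Big|\int\mu f_0S_{f_0}\Big|\le CZ_nE+C\sup_I|S_f-S_{f_0}| .
$$

The integral on the left equals $(P_n-P)\bar\mu_{f_0}$, and the posterior mean is not constant. The central limit theorem gives $\Delta\ge n^{-1/2-o_P(1)}$. Since $E\ge\Delta$, only the lower bound on $E$ for $\gamma>1/2$ remains.

**Step 3.** We construct a direction in which the estimate overfits. Translate so that $f_0$ has mean zero. Fix $0<\varepsilon<\gamma-1/2$ and choose $j=j_n$ with

$$
\sqrt{j!}=n^{\gamma-1/2-\varepsilon+o(1)}.
$$

Then $C^j=n^{o(1)}$ for every constant $C$.

By counting dimensions, there is a nonzero polynomial $p$ of degree at most $j+1$, with $\int p=0$, such that $\psi=r_p$ is orthogonal in $L_2(P)$ to $H_i\phi/m_0$ for all $i<j$. Normalize it so that $P\psi^2=1$. By (A17),

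$$
|P(\psi r)|\le C^jE/\sqrt{j!}. \tag{A18}
$$

The identity $H_i(\mu+z)=\sum_l\binom il\mu^{i-l}H_l(z)$ gives $|\int\mu^ip|=|P(H_i\psi)|\le C^i\sqrt{i!}$. Expanding one factor of $\int p^2$ in monomials yields $\|p\|_2\le C^j\sqrt{j!}$. The coefficients of $p$ obey a bound of the same form. Therefore

$$
\|\psi\|_\infty+V(p/f)\le b_n:=C^j\sqrt{j!},\qquad \tau b_n=o(n^{-1/2}),\qquad b_n=o(\sqrt n).
$$

**Step 4.** Since $\int pS_f=P_n\{\psi/(1+r)\}$, we have

$$
P(\psi r)=P_n\psi-\int pS_f+P_n\frac{\psi r^2}{1+r}-(P_n-P)(\psi r).
$$

By Lindeberg's theorem, $\sqrt nP_n\psi$ converges in law to $N(0,1)$. We show that the other three terms are $o_P(n^{-1/2})$.

First, (4) with $h=\pm p/f$ gives $|\int pS_f|\le\tau b_n$.

Second, (4) with $h=f_0/f$ gives $P_n(1+r)^{-1}-1\le C\tau$, and (A6) gives $P_n\log(1+r)\le C\ell_n$. Adding these yields $P_nr^2\le C\tau$. The quadratic term is thus at most $C\tau b_n$.

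Third, the representation in Lemma 10(a) bounds the last term by $CE\,\|(P_n-P)(\psi X)\|_2$. Here $\|X(y)\|_2\le C(1+|y|)^2$. Splitting at $|y|=\log n$ gives $P(\psi^2\|X\|_2^2)\le C\log^4n$. Since $E\le n^{-c}$, this term is also negligible.

Thus $|P(\psi r)|=n^{-1/2+o_P(1)}$. By (A18), $E\ge n^{\gamma-1-\varepsilon-o_P(1)}$, and $\varepsilon$ is arbitrary. ∎

### A.9 Proof of Theorem 5

We work on the event $\Omega$ of Section A.4, and take $M\ge M_0$. As there, we may assume $A\tau\le1$.

**Step 1.** Let $f\in\mathcal F(M)$ be stationary, and put $h=f_0/f=e^{-u}$. Then

$$
D^{k+1}h=h(\nu_0-\nu)+q .
$$

Here $q/h$ is a linear combination of products of at least two derivatives of $u$, with positive orders summing to $k+1$. The inequality $\log x\le x-1$, condition (4) and the triangle inequality give

$$
L_n(f)-L_n(f_0)\le\int f_0S_f\le\tau\Big\{\int h\,d(|\nu_0|-|\nu|)+\|q\|_1\Big\}. \tag{A19}
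$$

Moreover,

$$
\begin{aligned}
\int h\,d(|\nu_0|-|\nu|)&=\int h\,d(\rho_0-\rho)+\int\eta\,dD^{k+1}(h-1)-\int\eta q\\
&\le Cs-cB+C\delta^{-k-1}\|u\|_1+\|q\|_1 .
\end{aligned}
$$

If $k\ge2$, each product in $q$ has a factor of order at most $k-1$, and its other factors are bounded. By (A3),

$$
\|q\|_1\le C\delta^{-k-1}\|u\|_1+C\delta^2(B+s).
$$

So (A7) holds with $s'=s$ for small $\delta$, and (A9) proves (a).

**Step 2.** For (b), take $T$ to be the knots of $f_0$, so that $s=0$. By (A1) with $t=\delta^2$,

$$
\|q\|_1\le C\|u'\|_1\le C(\delta^{-2}\|u\|_1+\delta^2).
$$

Thus (A7) holds with $s'=\delta^2$. Take $\delta=\delta_n=C'\epsilon_n$, with $C'$ so large that $\Lambda(c\delta_n)\le n^{1/20}$ for the constants $c$ that arise in this step and the next. Then (A9) gives $E\le C\delta_n^4$ and $B\le C\delta_n^2$.

Since $u$ is Lipschitz, $\|u\|_\infty\le CE^{1/2}\le C\delta_n^2$. Fix a closed interval $I'$ inside the interior of $I$, with $T$ in the interior of $I'$. Outside $I'$, $|D^2u|$ has mass at most $B$. Taylor's formula on intervals of length $\delta_n$ gives $|u|\le C(E/\delta_n+\delta_nB)\le C\delta_n^3$ there.

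**Step 3.** We now improve this preliminary rate. Let $N=\lceil\log n\rceil$, and suppose $\max|y_i|\le2\sqrt{\log n}$. Use (A15) with $R=\sqrt{\log n}$ and Cauchy's estimates. The Taylor polynomial of degree $N$ then approximates $S_f$ within $1/n$ in $C^1(I)$.

Recall that $|\xi|\le1$ and $\xi''=fS_f/\tau$. Markov's polynomial inequality gives $\|\xi'''\|_\infty\le CN^2(1+\|\xi''\|_\infty)$. By (A1), $\|\xi''\|_\infty\le C(1+\|\xi'''\|_\infty^{2/3})$. Hence $|S_f|\le C\tau N^4$ on $I$.

On $I'$, Bernstein's inequality gives $|\xi'''|\le CN^5$. Then (A1) gives $|S_f|\le C\tau N^{10/3}$ there. For large $n$, it follows that

$$
\|uS_f\|_\infty\le C\tau(N^{10/3}\delta_n^2+N^4\delta_n^3)\le\tau\delta_n^{-2}.
$$

Now use $h=-u$ in (4), together with the convexity of $V$, the identity $\int fS_f=0$, and $f_0-f=-uf+O(u^2)$. This gives

$$
L_n(f)-L_n(f_0)\le\int(f_0-f)S_f\le\tau\{J(f_0)-J(f)\}+C\|uS_f\|_\infty\|u\|_1 .
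$$

By (A2), inequality (A7) holds with $s'=0$ whenever $\|uS_f\|_\infty\le\tau\delta^{-2}$. With $\delta=\delta_n$, (A9) gives $E\le n^{-1/3}$. Then $\|uS_f\|_\infty\le C\tau N^4n^{-1/6}\le\tau$. We may therefore apply (A9) once more with a fixed $\delta$, which gives $E\le C\tau$. This proves (b).

**Step 4.** For (c), we show by induction that

$$
L_n(f^{(j)})-L_n(f_0)+\tau_jJ(f^{(j)})\le\tau_j\{J(f_0)+1\}. \tag{A20}
$$

This holds for $j=0$. Assume it for $j-1$, and write $f=f^{(j)}$ and $\tau=\tau_j$. The descent condition, the bound $\tau_{j-1}\le2\tau$ and (A5) give

$$
\Delta^2/16+\tau J(f)\le\tau(2M_0+2+4A).
$$

By (5) and Lemma 9(a), $W$ is as small as we wish when $\tau_*$ is small. Lemma 8 gives $f\in\mathcal F(M)$, with $M$ independent of $j$, $n$ and $\tau_*$.

By Helly's theorem, $\{\log g:g\in\mathcal F(M)\}$ is compact in the Sobolev space $W^{k,1}(I)$. A small value of $W$ therefore makes $\|u\|_\infty$ and $\|q\|_1$ uniformly small. For small $\tau_*$, the right side of (A19) is at most $\tau\{J(f_0)-J(f)+1\}$. This is (A20) for $j$, and the induction is complete. ∎
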